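\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Short Proofs of Secrecy Rate Bounds for the Gaussian Wiretap Channel with a Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fritschek and Wunder bounded the secrecy capacity of the Gaussian wiretap channel with a helper, and of its linear deterministic model, when both transmitters reach the eavesdropper with the same gain. Their bounds are within a constant gap for a range of gains. We give short proofs of these results. One genie argument yields the upper bounds in both models. The Gaussian rate follows by sending Gaussian layers and making their residues modulo a lattice public, which leaks at most one bit per layer. The lower bounds assume that the two gains at the legitimate receiver differ in magnitude, and the Gaussian one uses a randomized encoder. In the alignment regime we obtain the Gaussian rate with the stated penalty. In the two outer regimes the stated rate is false in general, and we prove it after subtracting three bits and one bit, respectively.
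\end{abstract}

\section{Introduction}

In the wiretap channel of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}, a message has to reach one receiver and stay hidden from another. A second transmitter can assist by jamming \cite{TY}, but its signal also disturbs the legitimate receiver. He and Yener \cite{HY} showed that lattice codes ease this conflict: two codewords can merge at the eavesdropper and remain separable at the intended receiver. Xie and Ulukus \cite{XU} proved that one helper gives $\frac12$ secure degree of freedom for almost all gains. Fritschek and Wunder \cite{FW} obtained bounds at finite signal-to-noise ratio (SNR) by way of the linear deterministic model (LDM) of \cite{ADT}. Their result consists of four theorems, a lower and an upper bound in each model.

{\bf Previous work and Contributions:}
The deterministic converse of \cite{FW} splits the received vectors case by case and assumes a deterministic encoder. It is carried to the Gaussian channel by the approximation result of \cite{BT}. The extended version \cite{FW2} notes that this step depends on uniform inputs, and passes through an integer-valued channel instead. Chen and Geng \cite{CG} give a direct converse for real Gaussian channels with general gains. They use three auxiliary lemmas for one bound and a separate argument for another. For achievability, \cite{FW,FW2} use layered lattice codes. The proof in \cite{FW} treats decoding and does not estimate the leakage.

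Theorems 1--4 below correspond to Theorems 1--4 of \cite{FW}, and keep the assumption of equal gains at the eavesdropper. Two observations shorten the proofs.
\begin{itemize}
\item One genie signal gives both nontrivial upper bounds, in both models and for randomized encoders. No comparison between the models is needed.
\item If lattice cosets are used as a time-sharing variable, all signals are exactly Gaussian. One entropy estimate then controls rate, decoding and leakage, with no shaping region and no nested lattices. The private part and the remainder are layers like the others.
\end{itemize}
Theorems 1, 2 and 4 of \cite{FW} are recovered in full, the last with the constant $4$. So is the middle case of its Theorem 3. The two outer cases of that theorem omit a necessary additive constant (Remark~\ref{rem:false}), and we prove them with a loss of three bits and one bit. The lower bounds exclude equal strengths at the legitimate receiver, which \cite{FW} identifies as a singular point.

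Several ingredients are borrowed. The alternating layers and their telescoping powers come from \cite{FW,FW2}, and the bounded leakage of a sum of lattice codewords from \cite{HY}. Choosing a random coset so that a lattice Gaussian codeword \cite{LB} becomes a continuous Gaussian is the sampling lemma of \cite{CDL}. Our Lemma~\ref{lem:lattice} is an entropy version of the coding result of \cite{CDL}, and the quantity it estimates is the Kullback--Leibler flatness factor of \cite{LLB}. Its proof combines lattice averaging \cite{Loeliger} with the Jensen step familiar from soft covering \cite{HK}. The converse follows the principle of \cite{XU} that the jamming needed for secrecy is paid for at the legitimate receiver. Noisy copies of an input serve as auxiliary signals in \cite{ETW,CG}.

{\bf Notation:}
Logarithms are binary and $x^+=\max\{x,0\}$. The length of a set $A\subset\mathbb R$ is $|A|$. In information expressions, signals are blocks of $n$ channel uses. A Gaussian of variance $v$ is a vector with independent $\mathcal{CN}(0,v)$ entries.

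\section{System Model}

Let $\mathrm{SNR}_1=2^a$ and $\mathrm{SNR}_2=2^b$ be the strengths of the user and the helper at the legitimate receiver. Let $\mathrm{SNR}_3=2^c$ be their common strength at the eavesdropper. We take $a>0$ and $b,c\ge0$. After scaling, the channel of \cite{FW} is
\begin{equation}
Y_1=X_1+gX_2+Z_1,\qquad Y_2=X_1+X_2+Z_2 .
\end{equation}
The inputs have average power at most $1$. The noises $Z_1,Z_2$ are independent Gaussians of variances $2^{-a},2^{-c}$. The gain $g$ has $|g|^2=2^{b-a}$ and arbitrary phase. We put
\[
\delta=a-b,\quad \Delta=|\delta|,\quad \beta_1=b/a,\quad \mu=\min\{b,c\}.
\]

The user encodes a uniform message $W$ of rate $R$ into $X_1$, possibly with private randomness (see Remark~\ref{rem:random}). The helper's signal $X_2$ is independent of $(W,X_1)$. A rate is achievable if the error probability of decoding $W$ from $Y_1$ tends to zero and $I(W;Y_2)=o(n)$. The supremum of these rates is $C_G$.

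\section{The Linear Deterministic Model System}

Here $a,b,c$ are integers, called $n_{11},n_{21},n_2$ in \cite{FW}. The inputs are bit vectors with levels $1,2,\dots$, counted from the top. The user's level $i$ arrives at the legitimate receiver in position $i$, and the helper's level $i$ in position $i+\delta$. The output $Y_1$ consists of the sums modulo two in all positions up to $a$. The output $Y_2$ consists of the levels $1,\dots,c$ of $X_1\oplus X_2$. The secrecy capacity is $C_D$.

\subsection{Achievable Scheme}

For $\Delta>0$, $p\ge0$ and $l=\lfloor p/\Delta\rfloor$, the functions of \cite{FW} are
\[
\phi_2(p)=\begin{cases}(l+1)\Delta/2,& l\text{ odd},\\ p-l\Delta/2,& l\text{ even},\end{cases}
\]
and $\phi_1(p)=p-\phi_2(p)$. Cut a segment of length $p$ into pieces of length $\Delta$, the last one possibly shorter. Then $\phi_2$ measures the odd-numbered pieces and $\phi_1$ the even-numbered ones. Hence $\phi_2$ is nondecreasing and
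\begin{equation}\label{eq:shift}
\phi_2((p-\Delta)^+)=\phi_1(p).
\end{equation}
Let $r^p=(a-c)^+$. Let $r^c=\phi_1(c)$ if $a>\max\{b,c\}$, and $r^c=\phi_2(\min\{a,c\})$ otherwise.

\begin{theorem}\label{thm:1}
If $a\ne b$, then $C_D\ge r_{\rm ach}$, where
\[
r_{\rm ach}=\begin{cases}
\max\{a-b,\,b,\,r^p\},&\beta_1<\frac23,\\
r^p+r^c,&\frac23\le\beta_1<2,\\
a,&\beta_1\ge2.
\end{cases}
\]
\end{theorem}

One allocation serves all regimes and both models, so we describe it for real $a,b,c$. Set
\[
m=\begin{cases}\min\{b,c\},&a>b,\\ (\min\{a,c\}-\Delta)^+,&a<b.\end{cases}
\]
Then $m\le c$ and $m\le(a-\Delta)^+$. Remove from $(0,a]$ the \emph{gaps}
\[
(m-(2k+1)\Delta,\;m-2k\Delta],\qquad k=0,1,\dots
\]
The remaining set $A$ consists of intervals, called \emph{layers}. From right to left they are $A_0=(m,a],A_1,\dots,A_{K-1}$. The helper uses $B_k=A_k\cap(0,c]$, so $B_k=A_k$ for $k\ge1$.

\begin{lemma}\label{lem:layers}
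Let $a\neq b$. Each $B_k+\delta$ lies in a gap, except that $B_0+\delta\subset(a,\infty)$ when $a>b$. Moreover,
\[
K\le\lceil a/(2\Delta)\rceil,\qquad |A|=a-\phi_2(m)\ge r_{\rm ach}.
\]
\end{lemma}

\begin{proof}
For $k\ge1$ the layer $A_k$ lies between two consecutive gaps, and a shift by $\pm\Delta$ moves it into one of them. If $a<b$, then $B_0\subset(m,m+\Delta]$ moves into the first gap. If $a>b$, then either $m=c$ and $B_0$ is empty, or $m=b$ and $B_0+\delta\subset(a,\infty)$. A layer with $k\ge1$ exists only if $(2k-1)\Delta<m$, which forces $2k\Delta<a$. This bounds $K$.

The gaps cover a length $\phi_2(m)$ of $(0,a]$. If $a<b$, then \eqref{eq:shift} gives $|A|=a-\phi_1(\min\{a,c\})=r^p+r^c$. For $\beta_1\ge2$ we also have $m=0$ and $|A|=a$.

Let $a>b$. If $c<a$, then $|A|\ge a-\phi_2(c)=r^p+r^c$. If $c\ge a$, then $|A|=a-\phi_2(b)=\phi_2(a)=r^p+r^c$ by \eqref{eq:shift}. In both cases $|A|\ge r^p$. Finally, $\beta_1<\frac23$ means $b<2\Delta$. Then $\phi_2(b)=\min\{b,\Delta\}$, so $|A|\ge a-\phi_2(b)=\max\{a-b,b\}$.
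\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
The user sends message bits on the levels in $A$, and the helper sends fair coin flips on the levels in $A\cap(0,c]$. All other levels are zero. Every message bit that reaches $Y_2$ is covered by a one-time pad. By Lemma~\ref{lem:layers}, no message bit is disturbed in $Y_1$.
\end{proof}

\subsection{Converse}

The upper bounds of \cite{FW} are
\begin{align*}
r_{ub1}&=\tfrac12\big(\max\{a,b\}+(a-c)^++(c-b)^+\big),\\
r_{ub2}&=a,\\
r_{ub3}&=b+(\delta-c)^++[c-b-(c-\delta)^+]^+ .
\end{align*}
The last term of $r_{ub3}$ is $(\min\{c,\delta\}-b)^+$. It vanishes if $c\le b$. If $c>b$, the last two terms add up to $(\delta-b)^+$. Thus $r_{ub3}=b+(\delta-\mu)^+=\max\{b,a-\mu\}$. Also $a-\mu=(a-c)+(c-b)^+$. Each of the three bounds is therefore at least
\[
u:=\min\Big\{\tfrac{\max\{a,b\}+(a-\mu)^+}{2},\;a,\;\max\{b,a-\mu\}\Big\}.
\]

\begin{theorem}\label{thm:2}
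$C_D\le u\le\min\{r_{ub1},r_{ub2},r_{ub3}\}$.
\end{theorem}

The following lemma holds in both models. Write $J=I(X_2;Y_1|X_1)$ for the amount of jamming seen by the legitimate receiver.

\begin{lemma}\label{lem:genie}
Let $G$ be a function of $X_1$ and of noise independent of everything else. Suppose that every code satisfies
\begin{align*}
I(X_1;G|Y_2)&\le J+n\kappa,\\
I(X_1,X_2;Y_1)&\le n\rho_1,\\
I(X_1,X_2;Y_1|G)&\le n\rho_2,\\
I(X_1;Y_1|G,X_2)&\le n\rho_3 .
\end{align*}
Then achievable rates obey $R\le\rho_2+\kappa$ and $2R\le\rho_1+\rho_3+\kappa$.
\end{lemma}

\begin{proof}
Secrecy gives
\[
I(W;G)\le I(W;Y_2)+I(X_1;G|Y_2)\le J+n\kappa+o(n).
\]
By Fano's inequality $nR\le I(W;G,Y_1)+o(n)$, so
\begin{equation}\label{eq:genie}
nR\le J+I(X_1;Y_1|G)+n\kappa+o(n).
\end{equation}
Since $J=I(X_2;Y_1|X_1,G)$, the first two terms add up to $I(X_1,X_2;Y_1|G)$. This is the first claim. For the second, $X_2$ is independent of $(X_1,G)$, so $I(X_1;Y_1|G)\le n\rho_3$. Now add to \eqref{eq:genie} the inequality
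\[
nR-o(n)\le I(X_1;Y_1)\le n\rho_1-J.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Let $G$ be the top $\mu$ levels of $X_1$. As $\mu\le c$, it is determined by $Y_2$ and the top $\mu$ levels of $X_2$. These are among the top $b$ levels of $X_2$, whose entropy is $J$. So we may take $\kappa=0$. Counting the undetermined positions of $Y_1$ gives $\rho_1=\max\{a,b\}$, $\rho_2=\max\{b,a-\mu\}$ and $\rho_3=(a-\mu)^+$. Lemma~\ref{lem:genie} yields two of the terms in $u$. The remaining one follows from $I(X_1;Y_1|X_2)\le na$.
\end{proof}

\section{The Gaussian Wiretap Channel with a Helper}

We keep the layers and the genie. An interval $(s,t]$ of bit levels is now replaced by a Gaussian whose variance is the \emph{weight} $2^{-s}-2^{-t}$ of the interval. Weights are additive, and $(t,\infty)$ has weight $2^{-t}$. A shift by $\delta$ multiplies the weight by $|g|^2$.

\subsection{Achievable Scheme}

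\begin{theorem}\label{thm:3}
We have $C_G\ge|A|-K$ if $a<b$, and $C_G\ge|A|-K-1$ if $a>b$. In particular, for $a\ne b$ and $d=\lfloor a/\Delta\rfloor=\lfloor1/|1-\beta_1|\rfloor$,
\begin{equation}\label{eq:rate}
C_G\ge\begin{cases}
\max\{a-b,\,b,\,r^p\}-3,&\beta_1<\frac23,\\
r^p+r^c-d,&\frac23\le\beta_1<2,\\
a-1,&\beta_1\ge2.
\end{cases}
\end{equation}
\end{theorem}

In \cite[Thm.~3]{FW} we read $1-\beta_1$ as $|1-\beta_1|$, since the $\phi_i$ are undefined for a negative width. That statement also omits the positive part in $r^p$ and uses $\phi_1$ when $c=a>b$. Both differences can only lower its rate.

We use two classical results.

\emph{Wiretap coding} (\cite{CK}; see \cite{BL} for general alphabets and input costs). On a memoryless wiretap channel with outputs $Y_1,Y_2$, an input $X$ of finite power achieves the secrecy rate $I(X;Y_1)-I(X;Y_2)$ at that power.

\emph{Siegel's mean value theorem} \cite{Siegel}. For each $V>0$ there is a random lattice $\Lambda\subset\mathbb C^n=\mathbb R^{2n}$ of covolume $V$ such that $\mathbb E\sum_{\lambda\in\Lambda\setminus\{0\}}F(\lambda)=V^{-1}\int F$ for all continuous $F\ge0$.

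\begin{lemma}\label{lem:lattice}
Let $s<t$, and let $U,N$ be independent Gaussians in $\mathbb C^n$ of variances $2^{-s}-2^{-t}$ and $2^{-t}$. Put $\eta=3\sqrt n$. There is a lattice $\Lambda$ for which $T=U\bmod\Lambda$ satisfies
\begin{align}
H(U|T,U+N)&\le\eta,\label{eq:dec}\\
I(T;U+N)&\le\eta,\label{eq:flat}\\
H(U|T)&\ge n(t-s)-\eta.\label{eq:size}
\end{align}
\end{lemma}

Given $T$, the vector $U$ lies in one coset of $\Lambda$, so these entropies are discrete. By data processing, \eqref{eq:dec} also holds when $N$ has a smaller variance.

\begin{proof}
Let $Y=U+N$. The error $E=U-\mathbb E[U|Y]$ is a Gaussian independent of $Y$. Denote its variance by $\sigma^2$ and its density by $f$. Choose the covolume $V=(\pi e\sigma^2)^n$, so that $\log V=h(E)$. The residue $E\bmod\Lambda$ has density $f_\Lambda(x)=\sum_{\lambda\in\Lambda}f(x+\lambda)$ on $\mathbb C^n/\Lambda$. Therefore
\begin{align*}
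D:=H(E|E\bmod\Lambda)&=\mathbb E\log\frac{f_\Lambda(E)}{f(E)}\\
&=\log V-h(E\bmod\Lambda).
\end{align*}
By Siegel's theorem, $f_\Lambda(x)$ has mean $f(x)+1/V$. By Jensen's inequality, the mean of $D$ over $\Lambda$ is at most
\[
\mathbb E\log\big(1+e^{\|E\|^2/\sigma^2-n}\big)\le1+\sqrt n\log e\le\eta,
\]
because $\|E\|^2/\sigma^2$ has mean $n$ and variance $n$. Fix $\Lambda$ with $D\le\eta$.

Given $Y$, the vector $U$ is a translate of $E$. Hence $H(U|T,Y)=D$ and $I(T;Y)=h(T)-h(E\bmod\Lambda)\le D$. Finally, $H(U|T)\ge I(U;Y|T)=I(U;Y)-I(T;Y)$, and $I(U;Y)=n(t-s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
We first give the noise $Z_1$ an interval of weight $2^{-a}$. If $a<b$, we take $(a,\infty)$. If $a>b$, the helper may occupy part of $(a,\infty)$, so we cut $(a-1,a]$ off $A_0$ and take that instead. This needs $|A_0|>1$. But $A_0$ is the longest layer when $a>b$, so otherwise $|A|\le K$ and there is nothing to prove. Keep the names $A$, $A_0$ and $B_0=A_0\cap(0,c]$ after the cut. It now suffices to achieve $|A|-K$ in both cases.

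Take independent Gaussians $U_k,U_k'$ whose variances are the weights of $A_k,B_k$, and set
\[
X_1=\sum_kU_k,\qquad X_2=\sum_kU_k' .
\]
Both powers are at most $1$. Give each interval a lattice from Lemma~\ref{lem:lattice}, using the same lattice for $A_k$ and $B_k$ when they are equal. Let $T_k,T_k'$ be the residues of $U_k,U_k'$. If $B_0$ is empty, put $U_0'=T_0'=0$. Write $\mathbf U=(U_k)_k$, and let $Q$ be the list of all residues.

\subsubsection{Decoding procedure}
The output $Y_1$ is the sum of the independent Gaussians $U_k$, $gU_k'$ and $Z_1$. Their variances are the weights of $A_k$, $B_k+\delta$ and the noise interval. These intervals are disjoint by Lemma~\ref{lem:layers}. Go through them from left to right and stop at the noise interval. This covers every $A_k$.

At an interval with right endpoint $t$, condition on the earlier summands and subtract them. The later ones add up to an independent Gaussian of variance at most $2^{-t}$. So \eqref{eq:dec} applies, after division by $g$ if the summand is the helper's. The chain rule gives $H(\mathbf U|Y_1,Q)\le2K\eta$. With \eqref{eq:size} we get
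\begin{equation}\label{eq:bob}
I(\mathbf U;Y_1|Q)\ge n|A|-3K\eta .
\end{equation}

\subsubsection{Leakage}
Let $S_k=U_k+U_k'$ if $B_k=A_k$. Otherwise $k=0$ and $B_0=(m,c]$, and we let $S_0=U_0+U_0'+Z_2$. In that case $U_0'+Z_2$ has variance $2^{-m}$. Thus $S_k-U_k$ always has at least the variance of $U_k$, and
\[
I(U_k;S_k|T_k)\le I(U_k;S_k)\le n .
\]
By the chain rule,
\[
I(U_k;S_k|T_k,T_k')\le n+I(U_k;T_k'|S_k,T_k).
\]
If $B_k=A_k$, the last term is zero, because $T_k'=S_k-T_k$ modulo the common lattice. This is the only use of alignment. Otherwise the term is at most $I(U_0,S_0;T_0')=I(U_0'+Z_2;T_0')\le\eta$, by \eqref{eq:flat}. The output $Y_2$ is $\sum_kS_k$, possibly plus independent noise, and different layers are independent. Therefore
\begin{equation}\label{eq:eve}
I(\mathbf U;Y_2|Q)\le nK+\eta .
\end{equation}

\subsubsection{Achievable rate}
Given $Q=q$, the vectors $\mathbf U$ and $X_2$ are independent. So $\mathbf U$ can be replaced by $X_1$ in \eqref{eq:bob} and \eqref{eq:eve}. Let the helper send independent blocks drawn from its conditional law. This creates a memoryless wiretap channel on blocks, on which the user achieves
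\[
R(q)=\tfrac1n\big[I(X_1;Y_1|Q=q)-I(X_1;Y_2|Q=q)\big]
\]
per channel use, at powers $p_i(q)=\frac1n\mathbb E[\|X_i\|^2\,|\,Q=q]$. The mean of the integrable vector $(R(Q),p_1(Q),p_2(Q))$ is a convex combination of finitely many of its values. Time sharing among these values meets both power constraints and needs no common randomness. Its rate is at least $|A|-K-(3K+1)\eta/n$. Letting $n\to\infty$ proves the first statement.

To get \eqref{eq:rate}, use $|A|\ge r_{\rm ach}$ for the uncut set, and $K\le\lfloor d/2\rfloor+1$ from Lemma~\ref{lem:layers}. If $\beta_1<\frac23$, then $d\le2$ and $K+1\le3$. If $\frac23\le\beta_1<1$, then $d\ge3$ and $K+1\le d$. If $1<\beta_1<2$, then $d\ge1$ and $K\le d$. If $\beta_1\ge2$, then $K=1$.
\end{proof}

\subsection{Converse}

\begin{theorem}\label{thm:4}
$C_G\le u+\log6$. If the bounds are instead evaluated at the integer levels $\lceil\log\mathrm{SNR}_i\rceil^+$, as in \cite{FW}, then for all SNRs
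\[
C_G\le\min\{r_{ub1},r_{ub2},r_{ub3}\}+4 .
\]
\end{theorem}

\begin{proof}
Let $G=X_1+N$, with $N$ an independent Gaussian of variance $2^{-\mu}$. Then
\begin{align*}
I(X_1;G|Y_2)&\le h(Y_2-G)-h(N)\\
&=I(X_2;X_2+Z_2-N)+n\log(1+2^{\mu-c})\\
&\le J+n .
\end{align*}
The last step holds because $J=I(X_2;X_2+Z_1/g)$, and $Z_1/g$ has variance $2^{-b}\le2^{-\mu}$. So we may take $\kappa=1$ in Lemma~\ref{lem:genie}. Bound the entropies of $Y_1$, $Y_1-G$ and $Y_1-G-gX_2$ by their variances, and subtract $h(Z_1)$. This gives
\begin{align*}
\rho_1&=\log(1+2^a+2^b)\le\max\{a,b\}+\log3,\\
\rho_2&=\log(1+2^{a-\mu}+2^b)\le\max\{b,a-\mu\}+\log3,\\
\rho_3&=\log(1+2^{a-\mu})\le(a-\mu)^++1 .
\end{align*}
Together with the single-link bound $C_G\le\log(1+\mathrm{SNR}_1)$, Lemma~\ref{lem:genie} yields $C_G\le u+\log6$.

Rounding up lowers neither $a$ nor $b$, and lowers $a-\mu$ by less than $1$. So it lowers $u$ by less than $1$, and $1+\log6<4$. If some SNR is at most $1$, one of the integer levels is zero. Then $u=\lceil\log\mathrm{SNR}_1\rceil^+$, and the single-link bound suffices.
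\end{proof}

\begin{corollary}\label{cor:gap}
We have $|C_G-u|\le3$ if $\beta_1<\frac23$ or $\beta_1\ge2$. For $\frac23\le\beta_1<2$ with $\beta_1\ne1$, we have $u-d\le C_G\le u+3$ whenever $r_{\rm ach}=\min\{r_{ub1},r_{ub2},r_{ub3}\}$.
\end{corollary}

\begin{proof}
In each case $r_{\rm ach}\ge u$. Apply Theorems~\ref{thm:3} and~\ref{thm:4}.
\end{proof}

The next two remarks explain our departures from the wording of \cite{FW}. The proofs above do not use them.

\begin{remark}\label{rem:false}
The first and third lines of \eqref{eq:rate} are stated in \cite{FW} without any loss, and in that form they are false. By Fano's inequality, secrecy and the independence of $X_2$,
\begin{align*}
nR-o(n)&\le I(X_1;X_1+Z_1|Y_2)\\
&\le h(X_1+Z_1-\tfrac12Y_2)-h(Z_1).
\end{align*}
For $c=a$ this gives $C_G\le\log(2^{a-1}+\frac54)$, whatever $b$ is. At $a=c=4$ the bound is below $3.21$, while the stated rates are $3.5$ for $b=\frac12$ and $4$ for $b=8$. Letting $a\to\infty$ shows that the constant $1$ in the third line of \eqref{eq:rate} is optimal. We do not claim that the constant $3$ is.
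\end{remark}

\begin{remark}\label{rem:random}
The codeword is written in \cite{FW} as a function of the message, but in the Gaussian model a positive rate requires randomization. If $X_1$ is a function of $W$, then $I(X_1;Y_2)=o(n)$. Let $M$ be the average of $j$ copies of $Y_2$ that are independent given $X_1$. Then $I(X_1;M)\le jI(X_1;Y_2)=o(n)$, and $M-X_1$ has variance at most $2/j$ per symbol on average. Hence
\begin{align*}
nR-o(n)&\le h(X_1+Z_1-M)-h(Z_1)\\
&\le n\log(1+2^{a+1}/j)
\end{align*}
for every $j$, and so $R=0$.
\end{remark}

\section{Conclusions}

For equal gains at the eavesdropper, the bounds of \cite{FW} follow from one allocation of levels, one genie and one estimate for a Gaussian modulo a lattice. The two outer Gaussian rates need the additive corrections given in \eqref{eq:rate}. For $\beta_1<\frac23$ and for $\beta_1\ge2$, the secrecy capacity lies within three bits of $u$, for every phase of $g$. In the range between, the lower and upper bounds still differ by more than a constant at some gains, as they do in \cite{FW}. We have not closed that gap.

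\end{document}
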